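# A Classification Theorem for Path-Distance Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-Linkage reduces a data set to a dendrogram, and a user who wants a partition must decide how to read one off. Which ways of doing so obey Kleinberg's axioms of Scale-Invariance and Consistency? Zadeh and Ben-David [ZBD09] showed that stopping at $k$ clusters is the only one, provided that the rule uses only the order of the distances and has all $k$-partitions as its range. We remove both assumptions, let the number of clusters vary, and find all solutions. Each one runs the greedy algorithm in a matroid on the pairs of points, and each is determined by its set of possible outputs. We then list the solutions that treat all points alike. On $n$ points, Single-Linkage is the only such solution exactly when $n$ is prime. Among those with a fixed number of clusters it has a single rival, which always returns two clusters of even size.

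## 1 Introduction

An axiomatic description of a clustering method tells its user what they are committed to. Kleinberg [Kle03] proposed three axioms, Scale-Invariance, Richness and Consistency, and proved them incompatible. Zadeh and Ben-David [ZBD09] fixed the number of clusters $k$ and characterized Single-Linkage by four properties: Consistency, $k$-Richness, Order-Consistency, and MST-Coherence, which asks that the output depend only on the minimum spanning tree.

They also offered a second form of their theorem, with a more direct motivation. The *path distance* between two points is the least $h$ for which a chain of steps of length at most $h$ joins them. When data arise through many small mutations, a user may want the clustering to depend on path distances alone. Such a user is advised in [ZBD09] to choose Single-Linkage.

That advice rests on further commitments. The user must know $k$, must regard every $k$-partition as a possible answer, and must ignore how large the distances are. A user might instead hope to learn $k$ from gaps in the dendrogram, to cut its branches at different heights, or to forbid singleton clusters. We ask what is available to this user: *which functions of the path distance are Scale-Invariant and Consistent?* The answer has two parts.

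- These functions form one family, which we call Matroid-Linkage (theorem 8). Although nothing ordinal is assumed, all of them are Order-Consistent. Two of them with the same range are equal, so uniqueness holds for every range, and not only for the set of all $k$-partitions. If the clusters must be nodes of the dendrogram, only stopping at a fixed $k$ survives.

- The family is large, but its members that ignore the names of the points can be listed explicitly (theorem 12). They are Single-Linkage, and variants that make one extra merge when this leaves all cluster sizes divisible by a prescribed divisor of $n$. One variant, for even $n$, computes three Single-Linkage clusters and merges the two of odd size, or the two closest if none is odd.

Section 2 defines the properties and the Matroid-Linkage family, shows that no property can be dropped, and proves the classification. It also shows that the result fails for MST-Coherence. Thus Order-Consistency can be weakened to Scale-Invariance in the path-distance form of the theorem of [ZBD09], but not in its MST form. Section 3 treats the permutation-invariant functions.

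**More related work**

Kleinberg [Kle03] proved that the ranges of Scale-Invariant, Consistent functions are exactly the antichains of partitions, and examined three particular stopping conditions for Single-Linkage. Theorem 8 identifies the antichains that remain possible for functions of the path distance.

The closest results are those of [ZBD09] and of Zadeh and Carlsson [ZC12]. The latter omit Order-Consistency, but keep $k$-Richness and assume that the output depends only on the optimal $k$-cut of the spanning tree. From [ZBD09] we borrow the device of lengthening in-cluster edges that the dendrogram does not see.

Jardine and Sibson [JS71] and Carlsson and Mémoli [CM10] characterize the map from distances to the dendrogram, whereas we study the step from the dendrogram to a partition. Ackerman, Ben-David and Loker [ABL10] characterize linkage-based methods using a richness assumption. Other work avoids Kleinberg's impossibility by weakening Consistency [CKM18] or by returning a whole hierarchy [KDGT26].

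The connection between dendrograms and the matroid of the complete graph is well known [GR69, AK06], and matroid quotients are classical [Oxl11]. To our knowledge they have not previously been derived from clustering axioms.

**Formal Preliminaries**

Let $S=\{1,\dots,n\}$ with $n\ge2$, and let $E$ be the set of pairs of points, called *edges*. A *distance function* is an injective map $d:E\to(0,\infty)$. As in [Kle03, ZBD09], no triangle inequality is required. We explain in section 2 why ties must be excluded.

We identify a partition $\Gamma$ with its set of *inner* edges, those whose ends share a cluster. The other edges are *outer*. Thus $P\subseteq\Gamma$ means that $P$ refines $\Gamma$, the set $E$ is the one-cluster partition, and $\emptyset$ is the partition into singletons. If $\Gamma\ne E$, its outer edges connect $S$. We write $\#\Gamma$ for the number of clusters, $\langle A\rangle$ for the partition into components of an edge set $A$, and $A+e$, $A-e$ for adding and removing an edge.

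A *partitioning function* $F$ maps distance functions to partitions, with any number of clusters. Its *range* is its set of outputs.

Starting from singletons and repeatedly merging the two clusters joined by the shortest outer edge gives the *dendrogram*
$$\emptyset=P_0\subset P_1\subset\dots\subset P_{n-1}=E.$$
Single-Linkage is $\mathrm{SL}_k(d)=P_{n-k}$. The $i$th *layer* is $L_i=P_i\setminus P_{i-1}$, and its *height* is $h_i=\min_{L_i}d$. The path distance equals $h_i$ on $L_i$. Hence $d'$ has the same path distance as $d$ if and only if $\min_{L_i}d'=h_i$ for every $i$.

We use three standard facts about matroids [Oxl11], writing $\mathrm{cl}$ for closure.

- A nonempty family of sets is the family of bases of a matroid if, for any members $B,B'$ and any $g\in B\setminus B'$, some $f\in B'\setminus B$ makes $B-g+f$ a member.
- An antichain of proper subsets of $E$ is the family of hyperplanes of a matroid if, for any distinct members $H_1,H_2$ and any edge $e$, some member contains $(H_1\cap H_2)+e$. The flats are the intersections of hyperplanes.
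- The edges that are not spanned by shorter edges form the *greedy basis*, which is the unique basis of least total length. Every other edge is spanned by the shorter edges of this basis.

A matroid on $E$ is a *quotient* (of the graphic matroid of $K_n$) if each of its flats is a partition. In a quotient, $\mathrm{cl}(A)=\mathrm{cl}\langle A\rangle$, and independent sets are forests.

## 2 Classification Theorem

A *$\Gamma$-transformation* of $d$ is a distance function $d'$ with $d'\le d$ on the inner edges of $\Gamma$ and $d'\ge d$ on its outer edges. Our first two properties are from [Kle03] and the third is from [ZBD09].

SCALE-INVARIANCE. *$F(\alpha d)=F(d)$ for all $\alpha>0$.*

CONSISTENCY. *$F(d')=F(d)$ whenever $d'$ is an $F(d)$-transformation of $d$.*

PATH-COHERENCE. *$F(d')=F(d)$ whenever $d$ and $d'$ have the same path distance.*

For comparison, $F$ is *Order-Consistent* if it depends only on the ordering of the edges by length. It is *$k$-Rich* if its range is the set of all $k$-partitions, and *MST-Coherent* if it depends only on the weighted minimum spanning tree. Path-Coherence implies MST-Coherence.

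If ties were allowed, only constant functions would have our three properties. Indeed, let $\Gamma$ be the output when all lengths equal 1. If $\Gamma\ne E$, its inner edges can be made arbitrarily long without changing the path distance. Every input is a $\Gamma$-transformation of a multiple of such an input, or of a multiple of the all-ones input if $\Gamma=E$. So $F\equiv\Gamma$.

**The Matroid-Linkage family**

A *scheme* is a quotient $Q$ together with a family $\mathcal R$ of partitions, called *members*, such that:

- **(U)** Every basis of $Q$ lies in exactly one member, and every member contains a basis.
- **(T)** If a basis $B$ lies in a member $\Gamma$, and $g\in B$, then every edge of $\mathrm{cl}(B-g)$ that shares an endpoint with $g$ lies in $\Gamma$.

Each scheme defines a function with range $\mathcal R$.

**Algorithm 1** MATROID-LINKAGE$(d)$

1. Set $B\leftarrow\emptyset$.
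2. For each edge $e$ in order of increasing length, add $e$ to $B$ if $B+e$ is independent in $Q$.
3. Output the member of $\mathcal R$ that contains $B$.

Schemes of rank 0 give the constant functions. The main source of examples is the *hyperplane rule* of a quotient $N$ of rank $r+1$. Here $\mathcal R$ is the family of hyperplanes of $N$, and $Q$ is the truncation of $N$ to rank $r$. Both (U) and (T) hold because the member containing $B$ is $\mathrm{cl}_N(B)$. The rule follows the dendrogram to its last level that does not span $N$, and returns the closure of that level.

If $N$ is the graphic matroid truncated to rank $n-k+1$, with $k\ge 2$, the rule is $\mathrm{SL}_k$. If $S$ is a vector space over $\mathbb F_q$ and $N$ represents the edge $xy$ by $x-y$, the rule returns a parallel class of affine hyperplanes. It therefore always produces $q$ clusters of equal size.

Not every scheme is a hyperplane rule. For example, take $n=5$, let $Q$ have rank 1 with loops $12,13,23$, and let the members be $1234|5$, $1235|4$ and $1|2|3|45$.

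We begin with satisfiability.

**Theorem 1.** *Every Matroid-Linkage function is Order-Consistent, Scale-Invariant, Consistent and Path-Coherent.*

*Proof.* Algorithm 1 only compares lengths, which gives the first two properties.

Let $B$ be the greedy basis of $d$ and let $\Gamma$ be its member. An outer edge $e$ is spanned by the edges of $B$ shorter than $e$. Those edges are inner, so they remain shorter than $e$ after a $\Gamma$-transformation. The new greedy basis therefore contains no outer edge, which proves Consistency.

Since $Q$ is a quotient, $\mathrm{cl}(P_{i-1}+g)=\mathrm{cl}(P_i)$ for every $g\in L_i$. The greedy basis consists of the shortest edge of each layer at which the rank increases. Any choice $B$ of one edge from each of these layers is a basis, with $\mathrm{cl}(B\cap P_i)=\mathrm{cl}(P_i)$ for all $i$. For Path-Coherence it suffices to show that all these choices lie in the same member.

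Any two choices are linked by moves that replace an edge $g=uv\in B\cap L_i$ by an edge $wv\in L_i$. Suppose $B\subseteq\Gamma$. Then $uw\in P_{i-1}\subseteq\mathrm{cl}(B-g)$, so $uw\in\Gamma$ by (T). Since $\Gamma$ is a partition, $wv\in\Gamma$ as well. $\square$

| | Scale-Invariance | Consistency | Path-Coherence | MST-Coherence | Order-Consistency |
|---|:-:|:-:|:-:|:-:|:-:|
| Matroid-Linkage family | ✓ | ✓ | ✓ | ✓ | ✓ |
| Threshold cut | × | ✓ | ✓ | ✓ | × |
| Largest-gap cut | ✓ | × | ✓ | ✓ | × |
| Biased closest pair | ✓ | ✓ | × | ✓ | × |

**Table 1:** The functions of theorems 1 and 2, for $n\ge4$. By theorem 8, every function with the first three properties belongs in the first row.

**Theorem 2.** *For $n\ge4$, each of the three properties is needed to characterize Matroid-Linkage, and Path-Coherence cannot be weakened to MST-Coherence.*

*Proof.* We give three functions that are not Order-Consistent, and so lie outside the family.

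The *threshold cut* of [Kle03] returns $\langle\{e:d(e)\le1\}\rangle$. It is Consistent and Path-Coherent.

The *largest-gap cut* returns $P_i$ for the first $i$ maximizing $h_{i+1}/h_i$. It is Scale-Invariant and Path-Coherent.

The *biased closest pair* doubles the length of the edge $12$ and then merges only the closest pair, breaking a tie against $12$. It is Scale-Invariant and $(n-1)$-Rich. It is Consistent, since shortening the winning edge and lengthening the others preserves the winner. It is MST-Coherent, since the winner is determined by the two shortest edges, and both belong to the minimum spanning tree. $\square$

Using the last function for $k=n-1$, and $\mathrm{SL}_k$ for all other $k$, shows that Scale-Invariance cannot replace Order-Consistency in theorem 5 of [ZBD09].

We next recover the matroid of a scheme from its members. Among the edge sets that lie in exactly one member, call those of smallest size the *keys* of $\mathcal R$.

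**Lemma 3.** *Let $(Q,\mathcal R)$ be a scheme of rank $r$ with at least two members.*

*(a) Every set of at most $r$ edges lies in a member.*

*(b) Let $A$ be a set of $r$ edges, and let $u$ be an endpoint of an edge in a circuit contained in $A$. Then for every edge $e$ at $u$, the set $A+e$ lies in a member.*

*(c) The bases of $Q$ are the keys of $\mathcal R$.*

*Proof.* By (U), we have $r\ge1$ and $E\notin\mathcal R$. An independent subset of a member extends to a basis inside that member. So (T) gives the following.

$(*)$ If $I$ is independent, $g\notin\mathrm{cl}(I)$, and a member contains $I+g$, then it contains every edge of $\mathrm{cl}(I)$ that shares an endpoint with $g$.

Moreover, if $|I|<r$ then $\mathrm{cl}(I)$ is a partition other than $E$, so every point is incident to an edge outside $\mathrm{cl}(I)$.

We claim that for each $A$ with $|A|\le r$ there is an independent set $I$ such that $|I|=|A|$, $A\subseteq\mathrm{cl}(I)$, and every member containing $I$ contains $A$. Add the edges $a$ of $A$ one at a time. If $a\notin\mathrm{cl}(I)$, add $a$ to $I$. Otherwise add an edge $g\notin\mathrm{cl}(I)$ that shares an endpoint with $a$, and use $(*)$. This proves the claim. Extending $I$ to a basis proves (a).

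For (b), let $a$ be the circuit edge at $u$, and apply the claim to $A-a$. Then $|I|=r-1$ and $a\in\mathrm{cl}(I)$. Choose an edge $g\notin\mathrm{cl}(I)$ at $u$, taking $g=e$ if $e\notin\mathrm{cl}(I)$. By $(*)$, the member containing the basis $I+g$ contains $A+e$.

For (c), a basis lies in exactly one member. Suppose $A$ has fewer than $r$ edges, or is a dependent set of $r$ edges. By (a) or (b), the members containing $A$ together cover all edges at some point. As $E\notin\mathcal R$, there are at least two of them. $\square$

We now turn to the converse of theorem 1. In lemmas 4 to 7, $F$ is Scale-Invariant, Consistent, Path-Coherent and not constant. Then $F$ never returns $E$. If $F(d)=E$, every input would be an $F(d)$-transformation of a large multiple of $d$.

A *state* $(P,y,t)$ consists of a partition $P\ne E$, distinct positive lengths $y$ on the edges of $P$, and a number $t>0$ exceeding all of them. A *completion* of the state is a distance function that equals $y$ on $P$ and exceeds $t$ elsewhere. The state is *open* if $F$ is not constant on its completions. Lowering $t$ keeps a state open.

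The dendrogram of a completion passes through $P$. We say that the completion *grows from* two clusters $X,Y$ of $P$ if its next merge joins $X$ and $Y$, and each later merge adds one cluster of $P$ to the cluster containing $X\cup Y$.

**Lemma 4.** *Let $(P,y,t')$ be open, and let $(P,y,t)$ be a state with $t<t'$. If $d$ completes $(P,y,t)$ and grows from $X,Y$ with all heights below $t'$, then $X\cup Y$ lies in one cluster of $F(d)$.*

*Proof.* Suppose not, and put $\Gamma=F(d)$. If all edges of a layer are inner, then the cluster created by that layer lies in one cluster of $\Gamma$. Each cluster created after $P$ contains $X\cup Y$. So every layer after $P$ has an outer edge.

Let $z$ be any completion of $(P,y,t')$. Define $d'$ to equal $y$ on $P$. In each later layer of $d$, of height $h$, give one outer edge length $h$, the other outer edges lengths in $(h,t')$, and the inner edges lengths above $\max z$. Choose all these lengths distinct.

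Then $F(d')=\Gamma$ by Path-Coherence, and $z$ is a $\Gamma$-transformation of $d'$. Hence $F(z)=\Gamma$ for every $z$, contradicting openness. $\square$

The next lemma removes all dependence on the sizes of the distances.

**Lemma 5.** *Whether $(P,y,t)$ is open depends only on $P$.*

*Proof.* Let $(P,y,t')$ be open and let $t<t'$ be a positive number exceeding all values of $y$. Fix a cluster $X$ of $P$. For each other cluster $Y$, choose a completion $d_Y$ as in lemma 4. The partitions $F(d_Y)$ are not all equal, since their common value would join $X$ to every other cluster and so be $E$.

Each $F(d_Y)$ keeps $X$ together, so shortening edges inside $X$ changes none of these outputs. Hence $(P,y',t)$ is open whenever $y'$ is obtained from $y$ by shortening edges inside $X$.

Now let $(P,y^*,t^*)$ be any state on $P$. Apply the last conclusion to each cluster in turn, using a decreasing sequence of thresholds from $t'$ to $t$. It follows that $(P,\varepsilon y^*,t)$ is open for all sufficiently small $\varepsilon>0$. By Scale-Invariance, $(P,y^*,t/\varepsilon)$ is open. Taking $t/\varepsilon\ge t^*$ shows that $(P,y^*,t^*)$ is open. $\square$

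Call an edge set $A$ *open* if $\langle A\rangle\ne E$ and the states on $\langle A\rangle$ are open. Otherwise call it *final*. Say that $d$ *begins with* $A$ if the edges of $A$ are shorter than all other edges.

**Lemma 6.** *(a) The empty set is open, and subsets of open sets are open.*

*(b) If $A$ is final, and $d,d'$ begin with $A$ and agree on $A$, then $F(d)=F(d')$.*

*(c) Let $A$ be open and $A+g$ final. If $d$ begins with $A$ and its next edge is $g$, then the cluster of $\langle A+g\rangle$ containing $g$ lies in one cluster of $F(d)$.*

*Proof.* The empty set is open because $F$ is not constant. If $P'\subseteq P$ are partitions and $P$ is open, choose a state on $P$ whose shortest edges are those of $P'$. Its completions all complete one state on $P'$, so $P'$ is open. This proves (a).

If $d$ begins with $A$, the edges of $\langle A\rangle\setminus A$ can be given lengths just above those of $A$ without changing the path distance. In (b), do this in the same way for $d$ and $d'$. The results are equal if $\langle A\rangle=E$. Otherwise they complete the same state, which is not open.

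In (c), the same adjustment lets us assume that $A$ is a partition. The edge $g$ joins two of its clusters, $X$ and $Y$. By (b), we may rearrange the edges longer than $g$ so that $d$ grows from $X,Y$. By lemma 5, we may then apply lemma 4 with $t'$ above all lengths. $\square$

**Lemma 7.** *Let $A$ be open, and suppose that $A+g$ is final for some edge $g$. If $A+a$ and $A+b$ are open, then $A+a+b$ is open.*

*Proof.* We may assume that $A$ is a partition. Fix distinct lengths below 1 on $A$, to be used throughout. Call an edge $g$ *decisive* if $A+g$ is final. For decisive $g$, let $\varphi(g)$ be the output when $g$ has length 3 and all other edges outside $A$ are longer. This is well defined by lemma 6(b). By lemma 6(c), $\varphi(g)$ contains $g$ and every edge of $A$ that meets $g$.

*Claim 1. Let $g$ be decisive and let $c\notin A$ be non-decisive. If $d(c)=2$, $d(g)=3$, and all other edges outside $A$ are longer, then $F(d)=\varphi(g)$. If $c$ meets $g$, then $c\in\varphi(g)$.*

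Apply lemma 6(c) to the open set $A+c$. It shows that $F(d)$ contains $g$, and contains $c$ if $c$ meets $g$. So we may shorten $g$ to length 1, both in $d$ and in the input defining $\varphi(g)$, without changing either output. The two outputs then agree by lemma 6(b).

*Claim 2. If $a,b$ are non-decisive and $A+a+b$ is final, then no decisive edge meets $a$.*

The edges $a,b$ are distinct and lie outside $A$. Let $\Gamma$ be the output when $a$ has length 1, $b$ has length 2, and all other edges outside $A$ are longer. This too is well defined by lemma 6(b).

Let $u$ be an endpoint of $a$, and suppose that $g$ is a decisive edge at $u$. Claim 1 gives $a\in\varphi(g)$. Take the input of claim 1 with $c=b$, and shorten $a$ to length 1. The output remains $\varphi(g)$ by Consistency, and it equals $\Gamma$ by definition. Thus $\varphi(g)=\Gamma$ for every decisive $g$ at $u$.

It follows that $\Gamma$ contains every decisive edge at $u$. It also contains every other edge at $u$, because $\varphi(g)$ does. Hence $\Gamma=E$, which is impossible. This proves claim 2.

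Now suppose that the lemma fails for $a,b$. Let $vw$ be decisive and let $u$ be an endpoint of $a$. By claim 2, $u\notin\{v,w\}$, and neither $uv$ nor $uw$ is decisive. But $A+uv+uw$ is final, since its components contain $A+vw$. Claim 2, applied to $uv$ and $uw$, says that no decisive edge meets $uv$. The edge $vw$ does, a contradiction. $\square$

**Theorem 8.** *A partitioning function is Scale-Invariant, Consistent and Path-Coherent if and only if it is a Matroid-Linkage function. Such a function is determined by its range: on input $d$, it returns the member that contains the key of least total length.*

*Proof.* Theorem 1 gives one direction. Constant functions come from schemes of rank 0, and their only key is $\emptyset$. So let $F$ be a non-constant function with the three properties, and let $\mathcal R$ be its range.

1. *Exchange.* Let $B$ be a minimal final set, let $g\in B$, and put $A=B-g$ and $H=\{e:A+e\text{ is open}\}$. We show by induction on $|C|$ that $A\cup C$ is open for every $C\subseteq H$. This is clear for $|C|\le1$. For distinct $a,b\in C$, apply lemma 7 to $A\cup(C-a-b)$, which becomes final when $g$ is added. Thus $H$ is open. Every final set $B'$ therefore has an edge $f\notin H$, and $B-g+f$ is final.

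2. *The matroid.* Let $B$ be a final set of minimum size and $B'$ any minimal final set. By step 1, we can replace the edges of $B\setminus B'$ one at a time by edges of $B'$, keeping a final set of minimum size. The result lies in $B'$ and so equals it. Hence all minimal final sets have the same size, and step 1 is the basis exchange axiom. We obtain a matroid $Q$ whose spanning sets are the final sets.

3. *It is a quotient.* Whether $A$ spans depends only on $\langle A\rangle$. So the hyperplanes, which are the maximal non-spanning sets, are partitions. Their intersections are partitions too.

4. *The output contains the greedy basis.* Let $B$ be the greedy basis of $d$, and let $g$ be its longest edge. The edges shorter than $g$ form an open set that becomes final when $g$ is added. So $g\in F(d)$ by lemma 6(c). Make $g$ the shortest edge of all. This changes neither the output nor the greedy basis. Repeating the argument for each edge of $B$ gives $B\subseteq F(d)$.

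5. *Condition (U).* By step 4, every member contains a basis. Every basis is greedy for some input, so it lies in a member. If a basis $B$ lies in both $F(d)$ and $F(d')$, shorten its edges to the same very small lengths in both inputs. Consistency and lemma 6(b) give $F(d)=F(d')$.

6. *Condition (T).* Let $B\subseteq\Gamma$ be a basis, let $g\in B$, and let $a\in\mathrm{cl}(B-g)\setminus B$ meet $g$. Choose $d$ to begin with $B-g$, followed by $a$ and then $g$. Its greedy basis is $B$, so $F(d)=\Gamma$. The set $B-g+a$ is open, so lemma 6(c) gives $a\in\Gamma$.

Thus $(Q,\mathcal R)$ is a scheme, and $F$ is its Matroid-Linkage function by step 4. By lemma 3(c), the bases of $Q$ are the keys of $\mathcal R$. $\square$

**Corollary 9.** *Let $F$ be Scale-Invariant, Consistent and Path-Coherent.*

*(a) $F$ is Order-Consistent.*

*(b) If $F$ is $k$-Rich, then $F=\mathrm{SL}_k$.*

*(c) If the clusters of $F(d)$ are always connected in the minimum spanning tree of $d$, then $F=\mathrm{SL}_k$ for some fixed $k$. This applies in particular if they are always nodes of the dendrogram.*

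*Proof.* Parts (a) and (b) follow from theorems 1 and 8. For (c), assume $F\ne\mathrm{SL}_1$, and take a scheme for $F$, of rank $r$. Let $B$ be a basis inside a member $\Gamma$. Choose $d$ to begin with $B$ and to continue with the outer edges of $\Gamma$. Those edges connect $S$, so the only inner edges in the minimum spanning tree are those of $B$. Hence $\Gamma=\langle B\rangle$, and every member has $n-r$ clusters. Every forest with $r$ edges lies in a member, by lemma 3(a) or trivially if $r=0$. So $F$ is $(n-r)$-Rich, and (b) applies. $\square$

## 3 A taxonomy of the permutation-invariant functions

The example over $\mathbb F_q$ uses structure on the points that does not come from their distances. A user with no such structure will want one more property.

PERMUTATION-INVARIANCE. *Relabeling the points of the input relabels the output in the same way.*

Call a partition *$m$-divisible* if all its cluster sizes are multiples of $m$. For $k\ge3$, call a nonempty set $M$ of divisors of $n$ *admissible for $k$* if
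$$2\le m\le\frac n{k-1}\quad\text{for all }m\in M,\qquad \mathrm{lcm}(m,m')>\frac n{k-2}\quad\text{for all distinct }m,m'\in M.$$

For such $M$, *Divisible-Linkage* $\mathrm{DL}_{k,M}$ starts from $\mathrm{SL}_k(d)$. It considers the merges of two clusters that yield an $m$-divisible partition for some $m\in M$, and performs the one with the shortest connecting edge. If there is no such merge, it returns $\mathrm{SL}_k(d)$.

Let $\mathcal R_{k,M}$ consist of the $(k-1)$-partitions that are $m$-divisible for some $m\in M$, together with the $k$-partitions that refine none of these.

**Theorem 10.** *Divisible-Linkage is Scale-Invariant, Consistent, Path-Coherent and Permutation-Invariant. Its range is $\mathcal R_{k,M}$.*

*Proof.* Permutation-Invariance is clear. The family $\mathcal R_{k,M}$ is an antichain that omits $E$, and every partition with at least $k$ clusters lies in a member. We check the hyperplane axiom.

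Let $P=H_1\cap H_2$ for distinct members $H_1,H_2$, and let $e\notin P$. If $\#P>k$, then $\langle P+e\rangle$ has at least $k$ clusters and lies in a member.

Otherwise $\#P=k$, and $H_1,H_2$ arise from $P$ by different merges. Say they are $m$-divisible and $m'$-divisible, with $m,m'\in M$. Performing both merges gives $k-2$ clusters whose sizes are multiples of $\mathrm{lcm}(m,m')$. Admissibility forces $m=m'$. Each cluster of $P$ is a cluster of $H_1$, a cluster of $H_2$, or the difference of two nested such clusters. So $P$ is $m$-divisible, and $\langle P+e\rangle$ is a member.

Thus $\mathcal R_{k,M}$ is the family of hyperplanes of a quotient. If $\mathrm{SL}_k(d)$ lies in only one member, the hyperplane rule returns that member. If it lies in two, it is $m$-divisible for some $m\in M$, as just shown. Then $\mathrm{SL}_{k-1}(d)$ is a member, and the rule returns it. In both cases the rule agrees with $\mathrm{DL}_{k,M}$, so theorem 1 applies. $\square$

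For the converse, let $(Q,\mathcal R)$ be the scheme of a non-constant, Permutation-Invariant Matroid-Linkage function. Relabelings preserve $\mathcal R$, so by lemma 3(c) they preserve $Q$. Let $r$ be the rank and put $k=n-r$. Since $r\ge1$ and $E\notin\mathcal R$, we have $2\le k\le n-1$.

Call a partition $P$ *deficient* if $\#P\ge k$ and its rank in $Q$ is less than $n-\#P$. The rank condition says that its spanning forests are dependent.

**Lemma 11.** *There is a set $M_0$ of divisors of $n$ in $[2,n/k]$, none dividing another, such that a partition with at least $k$ clusters is deficient exactly when it is $m$-divisible for some $m\in M_0$.*

*Proof.* Let $P$ be a minimal deficient partition, and suppose it has clusters $X,Y$ with $|X|>|Y|$. Split $X$ into $X_1,X_2$ with $|X_2|=|Y|$, obtaining $P'$. By minimality, $P'$ has rank $n-\#P-1$, so $\mathrm{cl}(P')=\mathrm{cl}(P)$.

A relabeling that swaps $X_2$ with $Y$ and fixes all other points preserves $P'$. It therefore preserves the partition $\mathrm{cl}(P)$. That partition joins $X_1$ to $X_2$, so it also joins $X_1$ to $Y$.

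Thus $\mathrm{cl}(P)$ joins any two clusters of $P$ of different sizes. If the sizes are not all equal, this gives $\mathrm{cl}(P)=E$, although $P$ has rank less than $r$. So all clusters of $P$ have the same size, which is at least 2 because $\emptyset$ is not deficient.

Let $M_0$ be the set of sizes that arise in this way. By symmetry, every partition into clusters of a common size $m\in M_0$ is minimal deficient. So no element of $M_0$ divides another. Finally, a partition with at least $k$ clusters is deficient exactly when some minimal deficient partition refines it. $\square$

**Theorem 12.** *The Scale-Invariant, Consistent, Path-Coherent, Permutation-Invariant functions are exactly the $\mathrm{SL}_k$ with $1\le k\le n$, and the $\mathrm{DL}_{k,M}$ with $k\ge3$ and $M$ admissible for $k$.*

*Proof.* These functions have the four properties by theorems 1 and 10. A constant Permutation-Invariant function is $\mathrm{SL}_1$ or $\mathrm{SL}_n$. Otherwise theorem 8 gives a scheme as above. Let $\mathcal C$ be the set of $(k-1)$-partitions that lie in a member.

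1. *Every $m$-divisible $(k-1)$-partition with $m\in M_0$ is in $\mathcal C$.* Since $km\le n$, such a partition has the form $\langle A+e\rangle$, where $A$ is a spanning forest of an $m$-divisible $k$-partition. The set $A$ has $r$ edges and contains a circuit of $Q$. The components of this circuit form a deficient partition, which has no singletons by lemma 11. So the circuit touches every point, and lemma 3(b) puts $A+e$ in a member.

2. *Every other $C\in\mathcal C$ has clusters of equal size.* Let $C\subseteq\Gamma\in\mathcal R$. Given clusters $X,Y$ of $C$ with $|X|>|Y|$, split $X$ as in lemma 11. The resulting $k$-partition is not divisible by any $m\in M_0$, so it contains a basis, and $\Gamma$ is the only member containing it. The swap used in lemma 11 therefore preserves $\Gamma$, so $\Gamma$ joins $X$ and $Y$. Unequal sizes would thus force $\Gamma=E$.

3. *The moduli.* Put $M=M_0$ if there is no partition as in step 2, and $M=M_0\cup\{n/(k-1)\}$ otherwise. By symmetry, $\mathcal C$ consists of the $(k-1)$-partitions that are $m$-divisible for some $m\in M$. The elements of $M$ lie in $[2,n/(k-1)]$, and none divides another. If $M\neq\emptyset$ then $k\ge3$, because $E\notin\mathcal R$.

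4. *The range.* Every member contains a basis and so has at most $k$ clusters. A member with at most $k-2$ clusters would be refined by a $(k-1)$-partition with a singleton, and $\mathcal C$ contains no such partition. So $\mathcal C$ is the set of members with $k-1$ clusters. Every $k$-partition lies in a member by lemma 3(a), and $\mathcal R$ is an antichain by (U). The remaining members are therefore the $k$-partitions that refine no element of $\mathcal C$.

5. *Admissibility.* Suppose that distinct $m,m'\in M$ have $\ell=\mathrm{lcm}(m,m')\le n/(k-2)$. Neither divides the other, so $\ell>m+m'$. Form a $k$-partition with $k-3$ clusters of size $\ell$, one of size $m$, one of size $m'$, and a last cluster holding the remaining points. Merging the last cluster with the one of size $m'$ gives an $m$-divisible member. Merging it with the one of size $m$ gives a different, $m'$-divisible member. So this $k$-partition contains no basis and is deficient. By lemma 11, some element of $M_0$ divides both $m$ and $m'$, contradicting step 3.

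If $M=\emptyset$, the function is $k$-Rich. Otherwise $M$ is admissible and the range is $\mathcal R_{k,M}$. By theorem 8, the function is $\mathrm{SL}_k$ or $\mathrm{DL}_{k,M}$ respectively. $\square$

For even $n\ge4$, call $\mathrm{DL}_{3,\{2\}}$ *Even-Linkage*. It is the rule described in the introduction.

**Corollary 13.** *Consider the functions with the four properties of theorem 12.*

*(a) All of them are Single-Linkage functions if and only if $n$ is prime.*

*(b) Those with a fixed number of clusters are the $\mathrm{SL}_k$ and, for even $n\ge4$, Even-Linkage.*

*Proof.* An admissible set contains a proper divisor $m\ge2$ of $n$, and for any such divisor $\{m\}$ is admissible for $k=3$. The range $\mathcal R_{k,M}$ contains some but not all $(k-1)$-partitions, so Divisible-Linkage is never Single-Linkage. This proves (a).

If $\mathrm{DL}_{k,M}$ has a fixed number of clusters, that number is $k-1$. Then a $k$-partition with $k-1$ singletons must lose all its singletons in one merge. This forces $k=3$ and $2\in M$. Two divisors of $n$ cannot have least common multiple above $n$, so $M=\{2\}$. Conversely, for even $n$ every 3-partition has zero or two odd clusters, so Even-Linkage always merges. $\square$

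## 4 Conclusions & future directions

For functions of the path distance, Kleinberg's Scale-Invariance and Consistency leave only one choice to make, namely the set of possible answers. A scheme describes which sets may be chosen, and a greedy algorithm then determines the output. No such function can use the size of a gap in the dendrogram. A user who wants the clusters to be nodes of the dendrogram must fix their number in advance.

Two questions remain. Our proofs use distance functions that violate the triangle inequality, and we do not know whether theorem 8 holds when the properties are imposed only on metrics. Also, theorem 2 shows that the Scale-Invariant, Consistent, MST-Coherent functions form a strictly larger class, in which the range no longer determines the function. It would be interesting to classify these as well.
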